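# On the Cost of Entropy Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is entropy calibrated when the entropy of its generations equals its log loss on real text. Cao, Valiant and Liang proved that a model can be calibrated without raising its log loss, given a black box that learns the future entropy of prefixes. We ask what calibration costs without such a black box, counting calls to the model in units of one ordinary generation. The answer is $e\approx 2.718$. We give a one-parameter sampler, fitted in polynomial time, that uses at most $e$ generations in expectation, does not increase log loss, and has calibration error of about one nat over the whole response. This holds for every response length, vocabulary size and initial miscalibration. The constant is optimal: under any smaller budget, every method that preserves log loss has worst-case error linear in the response length. More generally, the optimal worst-case increase in log loss under a budget of $c\in[1,e]$ generations is $c/e-\log c$ nats. We also show how to make the total error arbitrarily small. For text with a positive entropy rate, inverse-polynomial error costs $e+o(1)$ generations.

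## 1 Introduction

Text sampled from a base language model tends to become less predictable as it gets longer, although the model's loss on human text stays roughly level (Braverman et al., 2020). Cao et al. (2025) found that this gap closes very slowly with model size. They also found that the usual remedies, such as lowering the temperature, increase log loss.

Two results suggest that the increase can be avoided. Braverman et al. (2020) showed that temperature scaling of whole sequences calibrates a model while preserving its log loss, but gave no efficient way to sample from the scaled model. Cao et al. (2025) gave a polynomial-time procedure, assuming a regression algorithm that learns arbitrary target functions to small test error. Later work removes the regression step (Ahmed and Singh, 2026; Uffenheimer and Weinstein, 2026), but proves only that next-token statistics match on prefixes of real text. That does not control the entropy of a full generation.

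How much computation does calibration itself require? We answer this question for samplers that access the model through its next-token distributions. We first examine an example in which real text favors a rare, highly predictable kind of response. It suggests that a sampler limited to $c$ generations must give up

$$\Delta(c)=\frac ce-\log c$$

nats of log loss. This function decreases from $1/e$ at $c=1$ to zero at $c=e$.

We then show that this example is the worst case. Our sampler runs rejection sampling for sequence-level temperature scaling, but sometimes stops early and returns a fallback response. With the right stopping probability, it calibrates any model using $c$ generations and gives up at most $\Delta(c)$ nats. A matching lower bound holds even for methods with exponentially much training data and unlimited computation. Finally, we refine the sampler to reach any prescribed accuracy. This gives the conclusion of the main theorem of Cao et al. without their regression assumption.

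## 2 Preliminaries

Prompts $X$ have distribution $q$, and responses $Y\in\mathcal Y=\mathcal V^T$ have conditional distribution $p^*_X$. Write $N=|\mathcal Y|$, let $U$ be uniform on $\mathcal Y$, and let $\mathbf 1_y$ be the point mass at $y$. Logarithms are natural. For a model $r$, define

$$H(r)=\mathbb E_{X\sim q}H(r_X),\qquad \mathcal L(r)=\mathbb E_{X\sim q}\mathbb E_{Y\sim p^*_X}[-\log r_X(Y)],\qquad \mathrm{EntCE}(r)=H(r)-\mathcal L(r).$$

These are totals over $T$ tokens. Given a base model $\hat p$, the problem posed by Cao et al. is to find $r$ such that $|\mathrm{EntCE}(r)|/T$ is small and $\mathcal L(r)\le\mathcal L(\hat p)$.

Their Theorem 5.2 gives

$$|\mathrm{EntCE}(r)|\le 2T\delta+\sum_{t=1}^T(1+\alpha_t)\varepsilon,\qquad \mathcal L(r)\le\mathcal L(\hat p).$$

Here $\delta$ is the test error of the assumed regression algorithm, and the $\alpha_t$ are fitted parameters that are $\varepsilon$-stationary for the log loss. The procedure learns a predictor for every position and every token.

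To measure computation, we say that a *call* takes a prompt $x$ and a prefix $y_{<t}$ and returns $\hat p_x(\cdot\mid y_{<t})$. A *sampler* is a randomized procedure that receives $x$, makes calls with that prompt and prefixes of its choice, and returns a response. We identify it with its output distribution. Its *cost* on $x$ is its expected number of calls divided by $T$, so ordinary sampling has cost 1.

A *calibration method* chooses a sampler using samples from $(q,p^*)$ and calls on arbitrary prompts. The sampler may store anything learned during this fitting stage. Running times count samples, calls and real arithmetic operations.

## 3 Intuition: Rare Predictable Responses

This section is informal. Appendix A.2 makes the example precise.

Suppose that nearly all generations of $\hat p$ are *ordinary*, with a large surprisal $S$. A tiny fraction are *special*, with surprisal negligible compared with $S$. The two kinds cannot be told apart until generation is almost finished. Real text is ordinary with probability $z$ and special otherwise. The model therefore has entropy about $S$ and log loss about $zS$.

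To bring the entropy down to $zS$, a sampler must multiply the probability of a typical ordinary response by about $z$. This adds $z\log(1/z)$ to the log loss. It can recover some loss by favoring special responses. With $c$ generations, however, it can raise their probability by a factor of at most $c$. The net increase is at least

$$z\log(1/z)-(1-z)\log c .$$

The worst choice is $z=c/e$, which gives $\Delta(c)$.

## 4 Theory: Capped Temperature Scaling

A general model has many levels of surprisal, and their distribution varies with the prompt in a way the sampler does not know. We show that a single stopping rule handles all such distributions.

### 4.1 Definitions

Fix a prompt and omit it from the notation. Our samplers are built from the following variant of rejection sampling.

> **Algorithm 1: Rejection sampling with a fallback**
>
> **Inputs:** proposal distribution $m$, weights $0\le a\le w\le m$ on $\mathcal Y$, fallback distribution $\nu$.
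>
> 1. Draw $Y\sim m$, and draw $\zeta$ uniformly from $[0,m(Y)]$.
> 2. If $\zeta\le a(Y)$, return $Y$.
> 3. If $a(Y)<\zeta\le w(Y)$, return a draw from $\nu$.
> 4. Otherwise, go to step 1.

Put $Z=\sum_y a(y)$, $C=\sum_y w(y)$ and $b=C-Z$. Each round stops with probability $C$. The expected number of rounds is thus $1/C$, and the output distribution is

$$r=\frac{a+b\nu}{C}.\tag{1}$$

Fix any response $y_0$. *Capped temperature scaling* with exponent $\alpha\ge-1$ and budget $c$ uses the following inputs.

| | $m$ | $a$ | $w$ | $\nu$ |
|---|---|---|---|---|
| Cooling, $\alpha\ge0$ | $\hat p$ | $\hat p^{1+\alpha}$ | $\max(a,m/c)$ | $\mathbf 1_{y_0}$ |
| Heating, $\alpha=-\gamma\le0$ | $(1-\gamma)\hat p+\gamma U$ | $\hat p^{1-\gamma}U^\gamma$ | $\max(a,m/c)$ | $U$ |

In the second row, $a\le m$ by the AM–GM inequality. Drawing and scoring a proposal takes $T$ calls, and $C\ge1/c$. So the cost is at most $c$ on every prompt.

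We fit $\alpha$ by bisection. The *cooling path* takes $\alpha$ from $0$ to $6$, and the *heating path* takes it from $0$ to $-1$. So that log probabilities can be estimated, we smooth each model $r$ on a path. Given an accuracy $\varepsilon\in(0,1]$, put

$$\bar r=(1-\xi)r+\xi\,\frac{U+\mathbf 1_{y_0}}2,\qquad \xi=\xi_0\min(1,|\alpha|),\qquad \xi_0=\Big(\frac{\varepsilon}{6(\log N+4)}\Big)^2.\tag{2}$$

Smoothing does not increase the cost.

> **Algorithm 2: Fitting by bisection**
>
> **Inputs:** a cooling path, a heating path, slack $\sigma$, accuracy $\varepsilon$. All estimates are taken to within $\varepsilon'=\varepsilon/6$.
>
> 1. Estimate $\mathrm{EntCE}(\hat p)$. If the estimate has absolute value at most $\sigma+5\varepsilon'$, return $\hat p$.
> 2. If it is positive, use the cooling path and let $E(r)=\mathrm{EntCE}(\bar r)$. Otherwise use the heating path and let $E(r)=-\mathrm{EntCE}(\bar r)$.
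> 3. Estimate $E(r)$ at the midpoint $r$ of the remaining path.
> 4. If the estimate lies in $[\sigma+2\varepsilon',\sigma+5\varepsilon']$, return $\bar r$. If it is larger, keep the later half of the path, and if it is smaller, keep the earlier half. Go to step 3.

### 4.2 Assumptions

We assume nothing about $p^*$, the accuracy of $\hat p$, or the learnability of any function. To estimate log loss from samples, we use a bound on its range.

**Assumption 4.1.** There is a known $\Lambda\ge1$ with $\hat p_x(y)\ge e^{-\Lambda}$ for all $x,y$.

Necessarily $\Lambda\ge\log N$. A softmax model with logits in $[-R,R]$ satisfies the bound with $\Lambda=T(2R+\log|\mathcal V|)$. The value of $\Lambda$ affects only the fitting time. If expectations under $p^*$ are available exactly, as in the algorithm of Cao et al., it is enough that $\hat p$ has full support and finite log loss (Appendix B.1).

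### 4.3 Main theorems

**Theorem 4.2 (upper bound).** *Let $c\in[1,e]$ and $\varepsilon,\delta\in(0,1)$. Under Assumption 4.1, Algorithm 2 with $\sigma=1$ can be run in expected time $\mathrm{poly}(T,|\mathcal V|,\Lambda,1/\varepsilon,\log(1/\delta))$. It returns a sampler $\tilde p$ of cost at most $c$ on every prompt. With probability at least $1-\delta$,*

$$|\mathrm{EntCE}(\tilde p)|\le1+\varepsilon,\qquad \mathcal L(\tilde p)\le\mathcal L(\hat p)+\Delta(c).$$

*In particular, the log loss does not increase when $c=e$.*

The error per step is at most $2/T$. The next theorem shows that $\Delta(c)$ is optimal, even if a small constant error per step is allowed and the base model is very accurate.

**Theorem 4.3 (lower bound).** *Fix $c\in[1,e)$ and $\varepsilon\in(0,1/4]$. Let $\mathcal V=\{0,1\}$, and let $T$ be sufficiently large. Consider any calibration method that uses at most $2^T$ samples and calls in total. There is an instance with $\Lambda=2T\log T$ and $\mathrm{KL}(p^*_x\|\hat p_x)=O(\log T)$ for all $x$ on which, with probability at least $1-2^{-T}$, the returned sampler $\tilde p$ violates at least one of the following:*

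1. *Its cost, averaged over prompts, is at most $c$.*
2. *$|\mathrm{EntCE}(\tilde p)|\le\varepsilon T$.*
3. *$\mathcal L(\tilde p)\le\mathcal L(\hat p)+\Delta(c)-3\sqrt\varepsilon$.*

Taking $\varepsilon=\Delta(c)^2/9$ gives a sharp threshold for methods that preserve log loss. Their best worst-case calibration error is $\Omega(T)$ at every fixed cost below $e$, and $O(1)$ at cost $e$. Future entropy scaling has cost 1 when its fitted predictors do not call $\hat p$. Its guarantee therefore cannot hold on all instances when those predictors are learned from polynomially many samples and calls.

The last theorem removes the remaining nat of error.

**Theorem 4.4 (arbitrary accuracy).** *Let $\tau,\delta\in(0,1)$. Under Assumption 4.1, there is a calibration method with expected running time $\mathrm{poly}(T,|\mathcal V|,\Lambda,1/\tau,\log(1/\delta))$ whose output $\tilde p$ satisfies the following with probability at least $1-\delta$:*

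$$|\mathrm{EntCE}(\tilde p)|\le3\tau,\qquad \mathcal L(\tilde p)\le\mathcal L(\hat p).$$

*Moreover, its cost on every prompt is at most $e+1/\tau$. The cost is at most $e$ if $H(\hat p)\le\mathcal L(\hat p)$, and it is at most*

$$\exp\Big(\frac{H(p^*)}{H(p^*)-\log(1/\tau)}\Big)\qquad\text{if } H(p^*)>\log(1/\tau).$$

For example, if $H(p^*)=\Omega(T)$ and $\tau=1/\mathrm{poly}(T)$, the cost is $e+O(\log T/T)$.

*Why is it safe to stop early?* Let $u=\hat p(Y)^\alpha$ be the acceptance probability when cooling, and let $\eta(u)=-u\log u$. Apart from the one-nat error term, the proof needs only that $\mathbb E\eta(u)\le\eta(C)$. Ordinary rejection sampling has $C=\mathbb Eu$, so this is Jensen's inequality. Since $\eta$ is largest at $1/e$, replacing $u$ by $\max(u,1/e)$ can only increase $\eta(u)$. Jensen's inequality therefore still gives the bound when every round stops with probability at least $1/e$.

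These guarantees concern total entropy and total log loss, as does the theorem of Cao et al. They do not guarantee text quality, since a badly miscalibrated model may often return its fallback. When cooling at $c=e$, the fallback can be the model's own greedy response, within the same budget (Appendix B.2). We have not evaluated the sampler empirically.

## 5 Additional Related Work

We take from Braverman et al. (2020) both the target $\hat p^{1+\alpha}$ and the principle that miscalibration can be turned into a gain in log loss. They also smooth with the uniform distribution. Shih et al. (2023) and Karan and Du (2025) approximate the same target by fine-tuning and by Markov chain sampling, respectively. Our sampler need not be close to that target.

The closest algorithmic work is that of Uffenheimer and Weinstein (2026), who apply rejection sampling to entropy calibration one token at a time. They match a next-token moment on real prefixes, which they note is weaker than sequence-level calibration. Their number of proposals depends on the size of the tilt. Ahmed and Singh (2026) prove a similar moment guarantee for a $k$-step lookahead.

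Limiting the number of proposals in rejection sampling, with a fallback on failure, is a standard device (Block and Polyanskiy, 2023; Huang et al., 2025). Verine et al. (2024) find the best approximation to a given target under a bound on the expected number of proposals. Theis et al. (2016) observed that mixing can change a model's samples drastically while changing its log loss by only a constant. This explains why $\Delta(c)$ does not grow with $T$. To our knowledge, the stopping rule used here, the function $\Delta$ and the threshold $e$ are new.

## 6 Conclusion

Entropy calibration without an increase in log loss needs no regression oracle, and its worst-case cost is $e$ generations per response. Under a smaller budget $c$, the optimal increase in log loss is $c/e-\log c$. A fallback response is enough to reach these limits. It would therefore be useful to know how the cost changes when every output must also meet a standard of quality.

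## A Proofs

### A.1 Upper bounds

We state the lemmas, use them to prove Theorems 4.2 and 4.4, and then prove the lemmas.

The argument rests on a pointwise inequality that does not involve $p^*$. For $\kappa\le1$, call $r$ *$(\kappa,\sigma,\Delta)$-certified* if, for all $x,y$,

$$(1-\kappa)\log r_x(y)\ge\log\hat p_x(y)+\kappa H(r_x)-|\kappa|\sigma-\Delta.\tag{3}$$

The left side is read as zero when $\kappa=1$. If $\mathcal L(r)$ is finite, averaging (3) over $(q,p^*)$ gives

$$\mathcal L(r)\le\mathcal L(\hat p)+\Delta-\kappa\,\mathrm{EntCE}(r)+|\kappa|\sigma.\tag{4}$$

So the log loss is controlled whenever the remaining calibration error has the sign of $\kappa$ and magnitude at least $\sigma$. This is why Algorithm 2 stops slightly short of zero error.

Write $\kappa_\alpha=\alpha/(1+\alpha)$ and $\eta(v)=-v\log v$. The first lemma is the source of the function $\Delta$.

**Lemma A.1.** *Let $u$ be a random variable in $[0,1]$. Let $s\ge0$, $c\in[1,e]$, $\theta=e^{-s}/c$ and $C=\mathbb E\max(u,\theta)$. Then*

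$$\mathbb E\eta(u)+s(C-\mathbb Eu)\le\eta(C)+C\Delta(c).$$

The next two lemmas certify the two directions of scaling. They include variants needed for Theorem 4.4.

**Lemma A.2 (cooling).** *Let $\alpha>0$, $c\in[1,e]$ and $\tau\in(0,1]$. Let $r^{\alpha,\tau}$ be the cooling sampler with $w=\max(a,\tau^\alpha\hat p/c)$. It has cost at most $c\tau^{-\alpha}$ and is $(\kappa_\alpha,\tau,\Delta(c))$-certified. Also, for every $x$:*

*(a) $H(r_x^{6,1})\le1$.*

*(b) If $c=e$, then $H(r_x^{\alpha,\tau})\le1/\alpha+\log(1/\tau)+\tau$.*

**Lemma A.3 (heating).** *Let $\alpha=-\gamma$ with $\gamma\in(0,1)$, and let $m,a,\nu$ be as in the heating sampler.*

*(a) The heating sampler with budget $c\in[1,e]$ is $(\kappa_\alpha,1,\Delta(c))$-certified.*

*(b) If $\gamma\le1/2$, taking $w=\max(a,\hat p/e)$ gives a $(\kappa_\alpha,0,0)$-certified sampler of cost at most $e$.*

*(c) If $\gamma\ge1/2$, the same holds when both weights in Algorithm 1 are set to $\max(a,U/e)$.*

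*(d) If $\gamma=1/2$, the same holds for every mixture of the samplers in (b) and (c).*

When the data have very little entropy, the cooling path must be followed all the way to a point mass.

**Lemma A.4.** *Let $c=e$ and $\bar\alpha=\log(2eN)/\tau$. Let $y_1(x)$ be the lexicographically first mode of $\hat p_x$ if its probability exceeds $\tau$, and let $y_1(x)=y_0$ otherwise.*

*(a) Every mixture $r$ of $r^{\bar\alpha,\tau}$ and $\mathbf 1_{y_1}$ is $(1,2\tau,0)$-certified and satisfies $H(r_x)\le\log(1/\tau)+2\tau$.*

*(b) These mixtures, and all the models $r^{\alpha,\tau}$, can be sampled at cost at most $e+1/\tau$.*

For Theorem 4.4 we take $c=e$ and use two *refined paths*.

- The refined cooling path follows $r^{\alpha,\tau}$ from $\alpha=0$ to $\bar\alpha$, and then the line segment to $\mathbf 1_{y_1}$.
- The refined heating path follows Lemma A.3(b) from $\gamma=0$ to $1/2$, then the line segment in (d), and then (c) up to $\gamma=1$.

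The value of $\alpha$ in (2) stays fixed along each line segment. Each path is parametrized by $[0,1]$, with equal length given to each piece. Below, "poly" means polynomial in $T,|\mathcal V|,\Lambda,1/\varepsilon$ and $1/\tau$, with $\tau=1$ for the original paths.

**Lemma A.5.** *On each of the four paths, $\mathrm{EntCE}(\bar r)$ is an $e^{\mathrm{poly}}$-Lipschitz function of the path parameter. At any point it can be estimated to within $\varepsilon/6$, with failure probability $\delta'$, in expected time polynomial in the same quantities and $\log(1/\delta')$.*

**Proof of Theorems 4.2 and 4.4.** For Theorem 4.2, use the original paths with $\sigma=1$ and $\Delta=\Delta(c)$. For Theorem 4.4, use the refined paths with $\sigma=2\tau$, $\Delta=0$ and $\varepsilon=\tau$. In both cases, the definitions and Lemmas A.2–A.4 give three facts.

- Each path starts at $\hat p$.
- Every interior point is $(\kappa,\sigma,\Delta)$-certified, with $\kappa>0$ when cooling and $\kappa<0$ when heating.
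- The cooling path ends at a model of entropy at most $\sigma$, and the heating path ends at $U$.

*Smoothing.* Let $h$ be the binary entropy, so $h(\xi)\le2\sqrt\xi$. The standard bounds on the entropy of a mixture give $|H(\bar r_x)-H(r_x)|\le\xi\log N+h(\xi)$. By the choice of $\xi_0$,

$$|H(\bar r_x)-H(r_x)|+2\xi_0\le\varepsilon'.\tag{5}$$

We also have $\log\bar r\ge\log r-2\xi$, and $(1-\kappa)\xi\le|\kappa|\xi_0$ for $\kappa\in\{\kappa_\alpha,1\}$. Hence $\bar r$ is $(\kappa,\sigma+\varepsilon',\Delta)$-certified at every interior point.

At the end of the cooling path, $E\le H(\bar r)\le\sigma+\varepsilon'$. At the end of the heating path, $\mathcal L(\bar r)\le\log N+2\xi_0$, so (5) gives $E\le\varepsilon'$.

*Bisection.* Suppose all estimates are accurate. If step 1 returns $\hat p$, all the claims hold. Otherwise, the remaining path always has $E>\sigma+4\varepsilon'$ at its start and $E<\sigma+3\varepsilon'$ at its end. By the Lipschitz bound in Lemma A.5, the algorithm stops within a polynomial number of steps. We cap the number of steps at this bound and return $\hat p$ if it is exceeded. A union bound makes all estimates accurate with probability at least $1-\delta$.

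At the returned point, $\sigma+\varepsilon'\le E\le\sigma+\varepsilon$. The upper bound is the claimed calibration error. The lower bound, together with (4) for $\bar r$, gives $\mathcal L(\bar r)\le\mathcal L(\hat p)+\Delta$. This proves Theorem 4.2.

*Cost in Theorem 4.4.* If $H(\hat p)\le\mathcal L(\hat p)$, the algorithm returns $\hat p$ or uses the heating path. The cost on that path is at most $e$, which satisfies all three bounds.

On the cooling path, use whichever implementation from Lemmas A.2 and A.4 has the smaller cost bound. The cost is then at most $e+1/\tau$. Since $\mathcal L(\bar r)\ge H(p^*)$, the returned point satisfies

$$H(r)\ge H(\bar r)-\varepsilon'\ge H(p^*)+2\tau.$$

If $H(p^*)>\log(1/\tau)$, Lemma A.4(a) rules out the final line segment. Lemma A.2(b) then gives $\alpha\le1/(H(p^*)-\log(1/\tau))$. Substituting into $e\tau^{-\alpha}$ proves the last bound. ∎

The proofs of the lemmas use the tangent inequality for the concave function $\eta$:

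$$\eta(v)\le sv+e^{-1-s}\qquad(v\ge0,\ s\in\mathbb R).\tag{6}$$

In the proofs of Lemmas A.2–A.4, the prompt is fixed.

**Proof of Lemma A.1.** We have $\eta(\theta)=\theta(s+\log c)$. For $u<\theta$, (6) gives

$$\eta(u)+s(\theta-u)\le s\theta+e^{-1-s}=\theta(s+c/e)=\eta(\theta)+\theta\Delta(c).$$

Put $\bar u=\max(u,\theta)$. Since $\Delta(c)\ge0$, the inequality $\eta(u)+s(\bar u-u)\le\eta(\bar u)+\theta\Delta(c)$ holds for every $u$. Take expectations, apply Jensen's inequality, and use $\theta\le C$. ∎

**Proof of Lemma A.2.** Put $\kappa=\kappa_\alpha$, $s=\alpha\log(1/\tau)$ and $\theta=\tau^\alpha/c$. Let $u=\hat p(Y)^\alpha$ for $Y\sim\hat p$. Then $Z=\mathbb Eu$ and $C=\mathbb E\max(u,\theta)\ge\theta$, which gives the cost bound.

By (1) and the subadditivity of $\eta$,

$$CH(r)=\sum_y\eta(Cr(y))-\eta(C)\le\sum_y\eta(a(y))+\eta(b)-\eta(C).$$

Direct substitution gives $\kappa\sum_y\eta(a(y))=\mathbb E\eta(u)$. Applying (6) with slope $s/\kappa$ gives

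$$\kappa\eta(b)\le sb+\kappa\tau^{1+\alpha}/e\le sb+\kappa\tau C.$$

Lemma A.1 now yields $\kappa CH(r)\le(1-\kappa)\eta(C)+C\Delta(c)+\kappa\tau C$. Dividing by $C$,

$$\kappa H(r)\le(1-\kappa)\log(1/C)+\Delta(c)+\kappa\tau.\tag{7}$$

Since $r\ge\hat p^{1+\alpha}/C$, we also have $(1-\kappa)\log r\ge\log\hat p+(1-\kappa)\log(1/C)$. Together with (7), this proves (3). Part (b) follows from (7) and $C\ge\tau^\alpha/e$.

For (a), consider $y\ne y_0$ with $\hat p(y)\le1/2$. Then $\hat p(y)^7\le r(y)\le e\hat p(y)^7$. The function $v^6\log(1/v)$ increases on $(0,1/2]$, so

$$\eta(r(y))\le7e\,2^{-6}(\log2)\,\hat p(y)\le0.21\,\hat p(y).$$

There are at most two other responses, and each contributes at most $1/e$. Thus $H(r)\le0.21+2/e<1$. ∎

**Proof of Lemma A.3.** Throughout, $a=\hat p^{1-\gamma}U^\gamma$ and $J=\mathrm{KL}(r\|U)=\log N-H(r)$. In (b) and (c) we have $w\le m$ and $C\ge1/e$, which gives the cost bounds.

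Each of the samplers in (a)–(c) satisfies $r\ge a/C$. It is therefore $(\kappa_\alpha,\sigma,\Delta)$-certified if

$$\gamma CJ\le\eta(C)+C\big(\gamma\sigma+(1-\gamma)\Delta\big).\tag{8}$$

Indeed, (8) implies $\log r\ge(1-\gamma)\log\hat p-\gamma H(r)-\gamma\sigma-(1-\gamma)\Delta$, and dividing by $1-\gamma$ gives (3).

We use the identity $\gamma\log(a/U)=(1-\gamma)\log(\hat p/a)$. In (a) and (b), the model is a mixture of $a/Z$ and $U$. Convexity of KL gives $CJ\le Z\,\mathrm{KL}(a/Z\,\|\,U)$, and so

$$\gamma CJ\le(1-\gamma)\sum_ya\log(\hat p/a)+\gamma\eta(Z).\tag{9}$$

(a) Let $u=a(Y)/m(Y)$ for $Y\sim m$. Since $\hat p\le m/(1-\gamma)$ and $\eta(1-\gamma)\le\gamma$, the right side of (9) is at most

$$(1-\gamma)\mathbb E\eta(u)+\gamma\big(Z+\eta(Z)\big).$$

Lemma A.1 with $s=0$ gives $\mathbb E\eta(u)\le\eta(C)+C\Delta(c)$. Also $Z+\eta(Z)\le C+\eta(C)$, because $v+\eta(v)$ increases on $[0,1]$. This proves (8) with $\sigma=1$.

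(b) Let $v=a(Y)/\hat p(Y)$ for $Y\sim\hat p$. Then $\mathbb Ev=Z$ and $\mathbb E\max(v,1/e)=C$. The right side of (9) equals $(1-\gamma)\mathbb E\eta(v)+\gamma\eta(Z)$. Since $\mathbb E\eta(v)\le\eta(Z)$ and $\gamma\le1/2$, it suffices to show

$$\mathbb E\eta(v)+\eta(Z)\le2\eta(C).$$

Put $\lambda=1+\log C\ge0$. Apply (6) with slopes $-\lambda$ and $\lambda$, and use $e^\lambda-e^{-\lambda}\ge2\lambda$, to obtain

$$\eta(v)\le C-\lambda v,\qquad\eta(v)\le C+\lambda v-2\lambda/e.$$

Together these give $\eta(v)\le C+\lambda v-2\lambda\max(v,1/e)$. Hence $\mathbb E\eta(v)\le C+\lambda Z-2\lambda C$. Adding $\eta(Z)\le C-\lambda Z$ bounds the sum by $2C(1-\lambda)=2\eta(C)$.

(c) Here $r=w/C$. With $\sigma=\Delta=0$, inequality (8) is equivalent to

$$\sum_yw\big[\gamma\log(w/U)+(1-\gamma)\log C\big]\le0.$$

We show that each summand is at most $(1-\gamma)(C\hat p-w)$, and these bounds sum to zero. Where $w=a$, the summand equals $(1-\gamma)a\log(C\hat p/a)$, and the bound follows from $\log v\le v-1$. Where $w=U/e$, the summand is at most $-\gamma w\le-(1-\gamma)w$.

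(d) For $\kappa<0$, the function $r\mapsto(1-\kappa)\log r(y)-\kappa H(r)$ is concave. So (3) is preserved under mixtures. ∎

**Proof of Lemma A.4.** (a) Let $g$ equal $\hat p$, except that $g(y_0)=\max(\hat p(y_0),\tau)$. Put $\mu=\max_yg(y)$. Then $g(y_1)=\mu$ and $\sum_yg(y)\le1+\tau$.

For $r'=r^{\bar\alpha,\tau}$, the bounds $b\le\tau^{\bar\alpha}$ and $\max_y\hat p(y)\ge1/N$ give

$$Cr'\le g^{\bar\alpha}(\hat p+\mathbf 1_{y_0}),\qquad C\ge\max\Big(\max_y\hat p(y)^{1+\bar\alpha},\frac{\tau^{\bar\alpha}}e\Big)\ge\frac{\mu^{\bar\alpha}}{eN}.$$

Thus $\mathbb E_{r'}(\mu/g)^{\bar\alpha}\le2eN$, and Jensen's inequality gives $\mathbb E_{r'}\log(\mu/g)\le\tau$. The same bound holds for every mixture $r$ of $r'$ and $\mathbf 1_{y_1}$. By Gibbs' inequality,

$$H(r)\le\mathbb E_r\log(1/g)+\log(1+\tau)\le\log(1/\mu)+2\tau.$$

Both claims follow, since $\mu\ge\tau$ and $\mu\ge\hat p(y)$ for every $y$.

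(b) At each length, fewer than $1/\tau$ prefixes have probability above $\tau$. Expanding them takes at most $T/\tau$ calls. This lists all $y$ with $\hat p(y)>\tau$, and so determines $y_1$. Now

$$\max(a,\tau^\alpha\hat p)=\tau^\alpha\hat p+(a-\tau^\alpha\hat p)_+,$$

and the second term is supported on the list. The total mass $W$ is therefore known. The distribution $m'=\max(a,\tau^\alpha\hat p)/W$ can be sampled and scored with $T$ calls.

Run Algorithm 1 with proposal $m'$ and weights $a/W$ and $w/W$. The output distribution (1) is unchanged. Since $m'/e\le w/W\le m'$, the expected number of rounds is at most $e$. ∎

**Proof of Lemma A.5.** If $|\alpha|\le1$, then $r\ge\hat p^2/N$. If $|\alpha|>1$, then $\xi=\xi_0$. So on every path

$$\bar r_x(y)\ge\frac{\xi_0\,\hat p_x(y)^2}{2N}\ge e^{-\mathrm{poly}}.\tag{10}$$

*Lipschitz bound.* Before the rescaling of Lemma A.4(b), every weight $a(y)$ and $w(y)$ is $(\Lambda+\log(1/\tau))$-Lipschitz in $\alpha$. The sums $Z$ and $C$ have $N\le e^\Lambda$ terms, and $C\ge e^{-\mathrm{poly}}$. The line segments are linear in their parameter. By (1) and (2), each $\bar r_x(y)$ is therefore $e^{\mathrm{poly}}$-Lipschitz along the path, uniformly in $x$. By (10), so are $H(\bar r)$ and $\mathcal L(\bar r)$.

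*Estimation.* Each model on a path is a mixture, with known weights, of at most two components. Each component is a computable point mass or an instance of (1) with $C\ge1/e$. For the refined cooling path, we use the rescaled weights of Lemma A.4(b). We claim that in all cases

$$0\le w-a\le\Lambda\min(1,|\alpha|)(\hat p+U).\tag{11}$$

When cooling, $W\ge\tau^\alpha$ gives $w-a\le\hat p(1-\hat p^\alpha)\le\hat p\min(1,\alpha\Lambda)$. When heating, $a\ge\hat pN^{-\gamma}\ge\hat p(1-\gamma\log N)$, so $w-a\le m-a\le\gamma U+\gamma\hat p\log N$. This proves (11).

Fix $(x,y)$ and a small $\varepsilon''>0$. The normalizer $C$ is the mean of $w/m\in[0,1]$ under $m$. By (11), $b$ is the mean under $(\hat p+U)/2$ of the variable $2(w-a)/(\hat p+U)$, which lies in $[0,2\Lambda\xi/\xi_0]$. By Hoeffding's inequality, polynomially many draws estimate $C$ to relative error $\varepsilon''$ and $b$ to additive error $\varepsilon''\xi$.

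Since $\bar r\ge\xi\nu/2$ for either fallback $\nu$, substituting into (1) and (2) estimates $\bar r_x(y)$ to relative error $O(\varepsilon'')$. Take $\varepsilon''$ to be a small constant multiple of $\varepsilon$. By (10), $-\log\bar r$ has polynomial range. Averaging its estimates over polynomially many samples from $(q,\bar r)$ and from $(q,p^*)$ therefore estimates $H(\bar r)$ and $\mathcal L(\bar r)$ to the required accuracy. A union bound controls the failure probability. ∎

### A.2 Lower bound

We construct a random instance, state a lemma bounding the chance of finding a special response, and deduce Theorem 4.3. All $o(\cdot)$ terms are as $T\to\infty$ and are uniform over methods.

Prompts are uniform on $\{0,1\}^{4T}$. Put

$$k=\lceil\sqrt T\rceil,\quad n=\lceil\sqrt\varepsilon\,T\rceil,\quad\ell=T-k-n,\quad K=2^k,\quad\rho=2^{-\lceil2\log_2T\rceil},\quad z=c/e.$$

For each prompt independently, make two independent random choices.

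- Choose a uniformly random set of $\rho K$ *special* indices in $\{0,1\}^k$. The other indices are *ordinary*.
- Give every prefix of length in $[k,k+\ell)$ an independent uniform *preferred bit*.

The *stem* of an index is the string of length $k+\ell$ obtained by starting at that index and following preferred bits.

The model $\hat p_x$ emits its first $k$ bits uniformly. At each of the next $\ell$ steps, it emits the preferred bit with probability $1-T^{-2}$. At each of the last $n$ steps, it emits 0 with probability $1-T^{-2}$ if the prefix begins with a special stem, and emits a uniform bit otherwise. Thus $\Lambda=2T\log T$ is valid.

Let $G_x$ consist of the special stems followed by $0^n$. Let $O_x$ consist of the ordinary stems followed by any $n$ bits. Their sizes are $|G|=\rho K$ and $|O|=(1-\rho)K2^n$. Set

$$p_x^*=z\,\mathrm{Unif}(O_x)+(1-z)\,\mathrm{Unif}(G_x).$$

The log loss of $\hat p$ is the same on every prompt, and

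$$\mathcal L(\hat p)=(k+zn)\log2+o(1).\tag{12}$$

Since $H(p_x^*)\ge z\log|O|+(1-z)\log|G|$, we get $\mathrm{KL}(p^*_x\|\hat p_x)\le\log(1/\rho)+o(1)=O(\log T)$.

We may assume that samplers never repeat a call. Each run then makes fewer than $2^T$ calls.

**Lemma A.6.** *Fix a sampler and a prompt $x$, and draw the choices for $x$ as above. Let $Q$ be the number of calls, and let $M=\lfloor\sqrt K\rfloor$. Then*

$$\Pr[\text{output}\in G_x]\le\Gamma\,\mathbb EQ+\frac MK,\qquad\text{where}\quad\Gamma=\frac{\rho K}{(K-M)(\ell-k)}+\frac1M .$$

**Proof of Theorem 4.3.** Condition on the method's random choices and on everything it observes during fitting. This fixes the sampler, which we call $r$. At most $2^T$ prompts have appeared in a sample or call. The choices for all other prompts remain independent, with their original distributions.

*Special responses.* Let $\bar Q_x$ be the expected number of calls on $x$, given the instance. Over the unseen prompts, the variables $r_x(G_x)-\Gamma\bar Q_x$ are independent and have absolute value at most $2^T$. By Lemma A.6, their means are at most $M/K$. Their sum divided by $2^{4T}$ has variance at most $4^{-T}$. By Chebyshev's inequality, with probability at least $1-2^{-T}$,

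$$\mathbb E_Xr_X(G_X)\le\Gamma\,\mathbb E_X\bar Q_X+M/K+2^{-T/2}+2^{-3T}.$$

The last term accounts for the prompts seen during fitting.

Suppose that this event occurs and that all three conditions of the theorem hold. Both $M/K$ and $T/M$ are $o(\rho)$, so condition 1 gives

$$\mathbb E_Xr_X(G_X)\le\rho\Big(\frac c{1-\sqrt\varepsilon}+o(1)\Big).$$

By Jensen's inequality,

$$\mathbb E_X\mathbb E_{Y\sim\mathrm{Unif}(G_X)}\log\big(Kr_X(Y)\big)\le\log\frac c{1-\sqrt\varepsilon}+o(1).\tag{13}$$

*Ordinary responses.* For $y\in O_x$, put $f_x(y)=|O|\,r_x(y)$, and call $y$ *light* if $f_x(y)\le T^2$. All but a $T^{-2}$ fraction of $O_x$ is light. Let $\omega$ be the probability that $r$ returns a light response, averaged over prompts. For large $T$,

$$H(r)\ge\omega\log(|O|/T^2)\ge\omega n\log2.$$

Conditions 2 and 3 and equation (12) give $H(r)\le zn\log2+\varepsilon T+o(T)$. Therefore

$$\omega\le z+\sqrt\varepsilon/\log2+o(1).$$

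On light responses use $\log f\le\log z-1+f/z$, and on the others use $\log f\le T$. This gives

$$\mathbb E_X\mathbb E_{Y\sim\mathrm{Unif}(O_X)}\log f_X(Y)\le\log z-1+\omega/z+o(1).\tag{14}$$

*Combining the bounds.* By (12), $\mathcal L(\hat p)-\mathcal L(r)$ equals $z$ times the left side of (14), plus $1-z$ times the left side of (13), plus $o(1)$. Hence

$$\mathcal L(\hat p)-\mathcal L(r)\le z\log z+(1-z)\log c+\frac{\sqrt\varepsilon}{\log2}+\log\frac1{1-\sqrt\varepsilon}+o(1).$$

The first two terms sum to $-\Delta(c)$. Since $\sqrt\varepsilon\le1/2$, the next two sum to at most $(1/\log2+2\log2)\sqrt\varepsilon<2.9\sqrt\varepsilon$. For large $T$, this contradicts condition 3.

The method therefore fails with probability at least $1-2^{-T}$ on the random instance. By averaging, it does so on some fixed instance. ∎

**Proof of Lemma A.6.** A *probe* is either a prefix submitted in a call or the final output. A probe *reaches* an index if it begins with that index's stem.

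Define the *null run* by using the same preferred bits and the same sampler randomness, with no special indices, and stopping after at most $M$ probes. Within the first $M$ probes, the real run agrees with the null run up to and including the first probe that reaches a special index.

Call a probe *lucky* if it reaches an index although at least $k$ of its prefixes of length in $[k,k+\ell)$ have not yet been called. In the null run, the preferred bits at uncalled prefixes are independent and uniform given the past. Each probe is therefore lucky with probability at most $1/K$. So the null run contains a lucky probe with probability at most $M/K$.

Let $i_1,i_2,\dots$ be the distinct indices reached in the null run before any lucky probe, in order. This list has at most $M$ entries and is independent of the special set. Let $A_j$ be the event that $i_j$ exists and $i_1,\dots,i_{j-1}$ are ordinary. Then

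$$\Pr[i_j\text{ is special}\mid A_j]\le\frac{\rho K}{K-M}.$$

On $A_j$, the real run also reaches $i_1,\dots,i_j$ without a lucky probe. It has then called at least $\ell-k$ prefixes of length at least $k$ on each of these $j$ stems. Distinct stems share no such prefix, so $Q\ge j(\ell-k)$. Summing over $j$ gives $\sum_j\Pr[A_j]\le\mathbb EQ/(\ell-k)$.

If the real output lies in $G_x$, then either $Q\ge M$, or the null run contains a lucky probe, or some $i_j$ is special. These events have probabilities at most

$$\frac{\mathbb EQ}M,\qquad\frac MK,\qquad\frac{\rho K\,\mathbb EQ}{(K-M)(\ell-k)},$$

respectively. Adding them proves the lemma. ∎

## B Derivations

### B.1 Exact expectations

Suppose only that $\hat p$ has full support and $\mathcal L(\hat p)<\infty$. Lemmas A.1–A.4 do not use $\Lambda$, and neither does the first inequality in (10). That inequality and dominated convergence show that $E$ is continuous along each path.

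If $|\mathrm{EntCE}(\hat p)|\le\sigma+\varepsilon$, keep $\hat p$. Otherwise, the intermediate value theorem gives an interior point of the appropriate path with $E=\sigma+2\varepsilon'$. The proof in Appendix A.1 shows that this point has all the stated error, loss and cost guarantees.

### B.2 Greedy decoding as the fallback

Take $c=e$ and $\tau=1$. On the cooling path, let $y_0$ be the greedy response to the prompt, which takes $T$ calls to compute. With $u=\hat p(Y)^\alpha$, stop each round with probability

$$\bar u=\max\Big(u,\frac{1-u}{e-1}\Big).$$

Then $C\ge(1-Z)/(e-1)$. The cost, including the fallback, is

$$\frac1C+\frac bC=1+\frac{1-Z}C\le e.$$

If $u\ge1/e$, then $\bar u=u$. If $u=1/e-d$ with $d>0$, then $\bar u=1/e+d/(e-1)$. Since $\eta'(1/e)=0$ and $\eta''(v)=-1/v$,

$$\eta(u)\le\frac1e-\frac{ed^2}2\le\eta(\bar u).$$

Hence $\mathbb E\eta(u)\le\eta(C)$ by Jensen's inequality. Also $\eta(b)\le1/e\le C$. These two bounds give (7) with $\Delta=0$ and $\tau=1$. The rest of the proof uses only $C\ge1/e$, the inequality $\bar u-u\le1-u$, and the Lipschitz dependence of $\bar u$ on $u$. So Theorem 4.2 holds at $c=e$ with this fallback.
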